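\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\el}{\mathbf{e}_l}

\title{Invariance \& Causal Representation Learning:\\ One Target Identifies Its Latent Causes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An invariant predictor does not identify latent causal variables. Neither do environments that change the exogenous noise and leave all structural functions invariant. We prove that the two together do. For smooth latent additive noise models under nonparametric mixing, and a scalar target with a generic mechanism, the representation in which the invariant predictor has the fewest interactions recovers every maximal group of interacting causes and every intersection of such groups. This determines exactly which causes are guaranteed to be recovered individually. For additive targets under shift interventions no genericity is needed: a cause can fail to be identified only if some effect is linear, quadratic, exponential or softplus, and each exception is real. No intervention has to remove an edge or act on a single node.
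\end{abstract}

\section{Introduction}
The mechanism that produces a target from its direct causes is unaffected by interventions elsewhere. When the candidate causes are measured, this invariance can be used to select them \citep{peters2016}. Bing, Wahl, Ninad and Runge \citep{bing2023} asked whether it can also \emph{construct} them when one only sees an unknown transformation $X=g(Z)$ of the causal variables and a target $Y=f(Z)+\eta$. They showed that invariance determines $f\circ g^{-1}$ but not its factors, even for linear $f$. They asked for a constraint on $f$ that leaves only permutation and scaling for general $g$, and their analysis suggested that $d$ latent variables would require $d$ targets.

Invariance is also an obstacle among the latent variables. If environments change the noise but not the structural functions, the noise vector is itself a valid causal representation, with an empty graph. Liu et al.\ \citep{liu2024} point out that invariant influences can be absorbed into the mixing function, and they therefore require each variable to be cut from its parents in some environment. Other multi-environment results that recover every variable under general mixing use hard interventions \citep{buchholz2023,kugelgen2023,varici2024,cao2026}. Soft changes of the mechanisms leave each variable mixed with its surrounding parents \citep{jin2023,ng2025}.

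We show that these two limitations are complementary. Environments reveal the exogenous variables and leave a triangular map undetermined. The target adds only one equation. But it is an equation in $d$ variables, while the unknown functions in the triangular map have at most $d-1$ arguments, and it can determine all of them. The contributions are the following.
\begin{itemize}
\item We prove that the invariant predictor with the fewest interactions recovers the latent causes of a generic target (Theorem~\ref{thm:main}). The single constraint $\partial_1\cdots\partial_d f=0$ generically suffices to disentangle all $d$ variables (Corollary~\ref{cor:main}). The latent graph and the smooth latent mechanisms are arbitrary.
\item For additive targets we find all effect shapes that can obstruct identification. The linear shape examined in \citep{bing2023} is one of exactly four (Theorem~\ref{thm:add}).
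\item Under unobserved shifts of arbitrary strength, both results allow any injective measurable mixing, any noise density, hidden confounding and latent descendants of the target. For Gaussian shifts, $d+1$ environments suffice, while $d-2$ never identify all variables (Theorem~\ref{thm:nec}).
\end{itemize}

\section{Problem setting}\label{sec:setting}
\paragraph{Notation.}
Let $[d]=\{1,\dots,d\}$. We write $z_S$, $z_{<i}$ and $z_{-i}$ for subvectors, $\el$ for the $l$th unit vector, $\partial^\alpha$ for the derivative with multi-index $\alpha$, and $\partial_R=\prod_{i\in R}\partial_i$ for $R\subseteq[d]$. A superscript, as in $\partial^W_R$, names the coordinate system. Smooth means $C^\infty$. A map $T:\R^d\to\R^d$ is \emph{triangular} if $T_i(s)=s_i+u_i(s_{<i})$ with smooth $u_i$. Such a map is a volume-preserving diffeomorphism, and $s_{\le i}$ and $T_{\le i}(s)$ determine each other.

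\paragraph{Data generating process.}
Consider an acyclic structural causal model (SCM) with smooth structural functions,
\begin{equation}\label{eq:model}
Z_i:=f_i(\mathrm{Pa}_i)+E_i\quad(i\in[d]),\qquad Y:=f(Z)+\eta,\qquad X=g(Z).
\end{equation}
The $Z_i$ are numbered in a causal order, which is unknown to the learner. An edge is present when the corresponding partial derivative is not identically zero. The parents $\mathrm{Pa}_i$ may include $Y$. The noise $\eta$ has mean zero and $g:\R^d\to\R^p$ is injective and Borel, so its inverse is Borel on its image. We observe the law of $(X,Y)$ in each environment $e$. The functions $f_i$, $f$ and $g$ are invariant, and $E$ changes in one of three ways.
\begin{enumerate}
\item[(E1)] \emph{Unknown shifts of arbitrary strength.} $E=\varepsilon+a_e$, where $(\varepsilon,\eta)$ has a fixed Lebesgue density $q$ on $\R^{d+1}$ and the unobserved shifts $a_e$ range over all of $\R^d$. No independence is assumed.
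\item[(E2)] \emph{$d+1$ Gaussian shifts.} $E\sim\mathcal N(a_e,\Sigma)$ with $\Sigma\succ0$ and unobserved, affinely independent $a_0,\dots,a_d$.
\item[(E3)] \emph{$2d+1$ general noise changes.} For $e=0,\dots,2d$ the $E_i$ are independent with smooth positive densities $p_{e,i}$. With $r_{e,i}=\log(p_{e,i}/p_{0,i})$, the $2d$ vectors $(r'_{e,i}(s_i),r''_{e,i}(s_i))_{i\in[d]}$, $e\ge1$, are linearly independent for a dense set of $s$. The map $g$ is a diffeomorphism onto a manifold $\mathcal X$.
\end{enumerate}
In (E2) and (E3) we assume, as in \citep{bing2023}, that $Y$ has no children and that $\eta$ is independent of $E$. The rank condition in (E3) is the standard one from nonlinear ICA \citep{hyvarinen2019}.

Family (E1) is the shift analogue \citep{meinshausen2018} of the do-interventions on all variables used in \citep{bing2023}. Some change of this kind is needed. Those do-interventions make $Z$ a point mass, so for smooth $f$ and $d\geq2$ a flow along the level sets of $f$ leaves the data unchanged.

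\paragraph{Objective.}
A \emph{rival} is a model of the form \eqref{eq:model}, marked with hats, that has the same $d$, the same type of environments and the same law of $(X,Y)$ in each environment. In (E3) it has the same $\mathcal X$. Its graph, causal order, functions, noise laws and shifts may all differ, and it need not satisfy the rank conditions in (E2) and (E3). Its representation is $\hat Z=\hat g^{-1}(X)$.

\begin{definition}[Disentanglement]\label{def:dis}
$\hat Z$ is \emph{disentangled} if there are a permutation $\pi$ and diffeomorphisms $\vartheta_i$ of $\R$ with $\hat Z_{\pi(i)}=\vartheta_i(Z_i)$ almost surely for all $i$. It is \emph{affinely disentangled} if every $\vartheta_i$ is affine.
\end{definition}
Affine disentanglement is the goal $\hat Z=\mathbf{DP}Z$ of \citep{bing2023}, up to the unavoidable choice of origin.

\section{Invariance for the exogenous variables}
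We first determine what invariance gives without any constraint on $f$.

\begin{lemma}\label{lem:red}
For every rival there are triangular maps $T,\hat T$ and a diffeomorphism $\Lambda$ of $\R^d$ such that $\Psi=\hat T\circ\Lambda\circ T^{-1}$ satisfies
\[
\hat Z=\Psi(Z)\ \text{ almost surely in each environment},\qquad f=\hat f\circ\Psi\ \text{ on }\R^d.
\]
Under \textup{(E1)} and \textup{(E2)}, $\Lambda$ is affine. Under \textup{(E3)}, $\hat E=\Lambda(E)$ and $\Lambda$ is a permutation composed with a coordinatewise diffeomorphism.
\end{lemma}
\begin{proof}
Cases (E2) and (E3) follow from known arguments, given in Appendix~\ref{app:red}. Assume (E1), and let $P_a$ be the law of $(X,Y)$ under the shift $a$.

\emph{The shifts.} Since $(E,\eta)\mapsto(X,Y)$ is injective and Borel,
\[
\|P_a-P_{a'}\|_1=\|q(\cdot-a,\cdot)-q(\cdot-a',\cdot)\|_1=:\rho(a-a').
\]
The function $\rho$ is continuous, vanishes only at $0$, and tends to $2$ at infinity. It therefore defines a translation-invariant distance on $\R^d$ that induces the usual topology. The same holds for the rival, and $a_e\mapsto\hat a_e$ is a well-defined bijective isometry between the two distances. Kivioja and Le Donne \citep{kivioja2017} prove that an isometry between connected nilpotent Lie groups, each with a left-invariant distance inducing the manifold topology, is a Lie group isomorphism composed with a left translation. Hence $\hat a_e=Aa_e+b$ with $A$ invertible.

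\emph{The invariant predictor.} Let $\mu(da,dx,dy)=P_a(dx,dy)\,da$. The variables $Z,\eta,E,\varepsilon$ and their hatted versions are Borel functions of $(a,x,y)$, defined $\mu$-almost everywhere. For fixed $\eta$, solving \eqref{eq:model} gives $Z=T_\eta(\varepsilon+a)$ with $T_\eta$ triangular, hence volume-preserving. So the image of $\mu$ under $(Z,\varepsilon,\eta)$ is the product of Lebesgue measure and $q$. In particular, the law of $X$ under $\mu$ is $\sigma$-finite, and the conditional law of $(\varepsilon,\eta)$ given $X$ is $q$. Since $d\hat a=|\det A|\,da$, the conditional law of $(\hat\varepsilon,\hat\eta)$ given $X$ is likewise $\hat q$. Taking the conditional mean of $Y$ gives $f(Z)=\hat f(\hat Z)$, and thus $\eta=\hat\eta$, almost everywhere.

\emph{The exogenous variables.} The difference
\[
\delta:=\hat E-AE-b=\hat\varepsilon-A\varepsilon
\]
is a function of $(X,Y)$, and so of $(X,\eta)$. Given $(X,\eta)$, the law of $\hat\varepsilon$ is therefore the law of $A\varepsilon$ translated by $\delta$. Both laws depend on $\eta$ only, and distinct translates of a probability measure are distinct. So $\delta$ is almost everywhere a function of $\eta$. By Fubini's theorem we can fix a value of $\eta$ for which
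\[
\hat Z=\hat T_\eta\bigl(AT_\eta^{-1}(Z)+b+\delta(\eta)\bigr)=:\Psi(Z)
\]
for Lebesgue-almost every value of $Z$. This holds almost surely in each environment, because $Z$ has a density there. The identity $f=\hat f\circ\Psi$ extends to $\R^d$ by continuity.
\end{proof}

From now on we regard
\[
s,\qquad Z=T(s),\qquad t=\Lambda(s),\qquad W=\hat T(t)
\]
as four global coordinate systems on one copy of $\R^d$. The coordinates $W$ are the rival's representation. It remains to solve the equation $f(Z)=\hat f(W)$.

\section{Invariance for the causal variables}
\subsection{Interactions and generic mechanisms}
The \emph{interactions} of a smooth function form the downward closed family
\[
\Delta(f)=\{\emptyset\}\cup\{R\subseteq[d]:\partial_Rf\not\equiv0\}.
\]
We consider mechanisms $f(z)=\sum_{S\in\cH}f_S(z_S)$, where the \emph{blocks} $S\in\cH$ are nonempty and none contains another. Their union indexes the direct causes of $Y$ and may be smaller than $[d]$. A direct cause $i$ is \emph{separated} if $\{i\}$ is the intersection of the blocks that contain it.

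\begin{definition}[Free mechanisms]\label{def:free}
The mechanism $f=\sum_Sf_S$ is \emph{free} if, for each $l\in[d]$, the germs at $x=0$ of the functions
\begin{equation}\label{eq:free}
x\mapsto\partial^\alpha f_S(b+x\el),\qquad l\in S\in\cH,\quad\alpha\in\mathbb N_0^S,\quad b\in\R^S,
\end{equation}
are algebraically independent over $\R$.
\end{definition}
In words, the components satisfy no polynomial differential-difference equation along a coordinate axis. Deleting blocks preserves this property. The next lemma, proved in Appendix~\ref{app:gen}, shows that it is generic.

\begin{lemma}\label{lem:gen}
Let $f_S=f_S^0+\omega_S\sum_\alpha c_{S,\alpha}z_S^\alpha$, where $f^0_S$ and $\omega_S$ are fixed smooth functions on $\R^S$ and $\omega_S$ has no zeros. Suppose that the $c_{S,\alpha}$ are independent with Lebesgue densities and that the series are almost surely entire. Then $f$ is almost surely free.
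\end{lemma}
Thus any smooth components become free after an arbitrarily small random perturbation. The choice $f^0_S=0$, $\omega_S=e^{-|z_S|^2/2}$, $c_{S,\alpha}\sim\mathcal N(0,1/\alpha!)$ gives independent Gaussian processes with the squared exponential kernel. Freeness concerns $f$ alone, so the other parts of the model may be chosen adversarially after $f$.

\subsection{A rival cannot split a block}
Each interaction that a rival lacks is a linear differential equation for $f$, with unknown coefficients. We first show that a free mechanism cannot satisfy such an equation if its coefficients separate variables along a suitable surface. We then show that additive noise always provides such a surface.

\begin{lemma}\label{lem:sep}
Let $f$ be free, let $l\in S\in\cH$, and let $\gamma$ be a smooth curve in $\R^d$ with $\gamma_S'(0)\ne0$. Let $L=\sum_\alpha k_\alpha\partial^\alpha$ be a differential operator with smooth coefficients. Suppose that for some $B<\infty$ and all $(x,y)$ near $0$,
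\begin{equation}\label{eq:sep}
k_\alpha(\gamma(y)+x\el)=\sum_{\beta=1}^Bc_\beta(x)\,m_{\beta\alpha}(y)\quad\text{for all }\alpha.
\end{equation}
If $Lf=0$ near $\gamma(0)$, then $k_\alpha(\gamma(0))=0$ for every $\alpha$ supported in $S$.
\end{lemma}
\begin{proof}
Suppose $k_{\alpha^*}(\gamma(0))\ne0$ with $\alpha^*$ supported in $S$. Choose $y_0,\dots,y_B$ and an open interval $I\ni0$, all close enough to $0$, such that the points $\gamma_S(y_n)$ are distinct and $k_{\alpha^*}(\gamma(y_n)+x\el)\neq0$ for $x\in I$. Consider the $B+1$ equations
\[
(Lf)(\gamma(y_n)+x\el)=0,\qquad x\in I.
\]
Put $J_n(x)=\partial^{\alpha^*}f_S(\gamma_S(y_n)+x\el)$. Let $G_1,\dots,G_M$ be the other members of the family \eqref{eq:free} that occur in these equations, listed without repetition. Derivatives of components whose block omits $l$ are constant in $x$.

The $n$th equation is linear in $J_n$ with a nonvanishing coefficient and contains no other $J_{n'}$. By \eqref{eq:sep}, solving it gives $J_n(x)=F_n(c(x),G(x))$ for a real rational function $F_n$ of $B+M$ variables, whose denominator does not vanish at these arguments. The $B+1+M$ rational functions $F_0,\dots,F_B,G_1,\dots,G_M$ of the $B+M$ variables $(c,G)$ satisfy a nonzero polynomial relation. So $J_0,\dots,J_B,G_1,\dots,G_M$ are algebraically dependent on $I$, which contradicts freeness.
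\end{proof}

At each point, let $N(S)=\{j:\partial Z_S/\partial W_j\ne0\}$ be the set of rival variables on which $Z_S$ depends.

\begin{lemma}\label{lem:peel}
Let $f$ be free. Under \textup{(E3)} assume also that all blocks have at least two elements. Then for every rival, $N(S)\in\Delta(\hat f)$ for all $S\in\cH$ at every point.
\end{lemma}
\begin{proof}
Write $\hat\Delta=\Delta(\hat f)$. Every nonempty open set contains a nonempty open set $U$ on which each of the functions $\partial Z_i/\partial t_j$ and $\partial Z_i/\partial W_j$ vanishes either identically or nowhere. It suffices to prove the claim on such $U$. Indeed, $N(S)$ at any point is contained in $N(S)$ at all nearby points, and $\hat\Delta$ is downward closed.

On $U$ the sets $N(S)$ are constant. We use induction on $|\cH|$, assuming only freeness, the condition on block sizes, and
\begin{equation}\label{eq:pde}
\partial^W_R\sum_{S\in\cH}f_S(Z_S)=0\quad\text{on }U\text{ for all }R\notin\hat\Delta.
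\end{equation}
It is enough to find one block $S$ with $N(S)\in\hat\Delta$. Then $f_S(Z_S)$ is locally a function of $W_{N(S)}$, so \eqref{eq:pde} remains true after $S$ is deleted.

\emph{Choice of the block.} Let $P=\bigcup\cH$ and define
\[
r=\max\{j:\partial Z_P/\partial t_j\ne0\},\qquad\xi=\partial/\partial t_r,\qquad l=\max\{i\in P:\xi Z_i\ne0\}.
\]
Take any block $S\ni l$ and suppose that $R:=N(S)\notin\hat\Delta$. We work near one point of $U$. There $Z_P$ is a function of $t_{\le r}$, equivalently of $W_{\le r}$, so $R\subseteq[r]$. Introduce the coordinates
\[
z_i=\begin{cases}Z_i,&i\in P,\\ s_i,&i\notin P,\end{cases}\qquad\qquad
w_j=\begin{cases}W_j,&j\le r,\\ t_j,&j>r.\end{cases}
\]
They are triangular in $s$ and in $t$ respectively, and $\xi=\partial/\partial w_r$. The operator $L=\partial_R^w$ commutes with the flow of $\xi$ and agrees with $\partial^W_R$ on functions of $Z_P$. Write $L=\sum_\alpha k_\alpha\partial^\alpha$ in the coordinates $z$, and let $z^0$ be the base point. By \eqref{eq:pde}, $Lf=0$.

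On covectors $\theta$ supported in $S$, the principal symbol of $L$ is
\[
\prod_{j\in R}\ \sum_{i\in S}\theta_i\,\frac{\partial Z_i}{\partial W_j}.
\]
Each factor is a nonzero linear form because $R=N(S)$. So $k_\alpha(z^0)\ne0$ for some $\alpha$ supported in $S$. To contradict Lemma~\ref{lem:sep}, we construct a curve through $z^0$ that satisfies \eqref{eq:sep}.

\emph{Case 1: $\Lambda$ is affine, or $t_r$ is a function of $s_n$ with $n\ne l$.} In the second situation $\xi Z_l\ne0$ forces $n<l$. In both, every $\xi s_k$ is a function of $s_{<l}$, and hence of $z_{<l}$. The same is then true of every $\xi z_i$. For $i\notin P$ it equals $\xi s_i$. For $i\in P$ with $i>l$ it is zero. For $i\in P$ with $i\le l$ it equals $\sum_k(\xi s_k)\,\partial Z_i/\partial s_k$, and $\partial Z_i/\partial s_k$ depends only on $s_{<i}$.

The local flow $\Phi_y$ of $\xi$ therefore satisfies $\Phi_y(z+x\el)=\Phi_y(z)+x\el$. Put $\gamma(y)=\Phi_y(z^0)$, so that $\gamma_l'(0)=\xi Z_l\ne0$. For any smooth $\varphi$,
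\begin{align*}
(L\varphi)(\gamma(y)+x\el)&=L(\varphi\circ\Phi_y)(z^0+x\el)\\
&=\sum_\beta k_\beta(z^0+x\el)\sum_\alpha m_{\beta\alpha}(y)\,\partial^\alpha\varphi(\gamma(y)+x\el).
\end{align*}
The chain rule coefficients $m_{\beta\alpha}$ are polynomials in the derivatives of positive order of $\Phi_y$ at $z^0+x\el$, and these do not depend on $x$. This is \eqref{eq:sep}.

\emph{Case 2: \textup{(E3)} holds and $t_r=\tau(s_l)$.} Now $\xi z_i=0$ for all $i\ne l$. Since $\xi=\partial/\partial w_r$, the tuples $z_{-l}$ and $w_{-r}$ locally determine each other. Thus $z_l=s_l+u$ and $w_r=\tau(s_l)+v$, where $u$ and $v$ are functions of $z_{-l}$. With $\kappa=1/\tau'$ we get
\[
\frac{\partial z_l}{\partial w_r}=\kappa(s_l),\qquad
\frac{\partial z_l}{\partial w_j}=\frac{\partial u}{\partial w_j}-\kappa(s_l)\frac{\partial v}{\partial w_j}\quad(j\ne r).
\]
So all $\partial z_i/\partial w_j$ lie in the algebra of finite sums of smooth products $c(s_l)\,m(z_{-l})$. This algebra is closed under each $\partial/\partial z_i$, and hence it contains all $k_\alpha$. Choose $i\in S\setminus\{l\}$. Let $\gamma$ start at $z^0$ and move $z_i$ at unit speed, with $s_l$ and the other coordinates of $z_{-l}$ held fixed. At $\gamma(y)+x\el$, the value of $s_l$ depends only on $x$ and that of $z_{-l}$ only on $y$. This again gives \eqref{eq:sep}, with $\gamma'_S(0)\neq0$.
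\end{proof}

\subsection{The sparsest invariant predictor is causal}
\begin{theorem}\label{thm:main}
Assume \textup{(E1)}, \textup{(E2)} or \textup{(E3)}, and let $f$ be free. Under \textup{(E3)} assume also that all blocks have at least two elements. Then every rival satisfies
\[
|\Delta(\hat f)|\ge|\Delta(f)|.
\]
If equality holds, there is a permutation $\pi$ that maps $\Delta(f)$ onto $\Delta(\hat f)$ and has the following property. For every nonempty intersection $C$ of one or more blocks, there is a diffeomorphism $\vartheta_C$ with
\[
\hat Z_{\pi(C)}=\vartheta_C(Z_C)\quad\text{almost surely}.
\]
In particular, every separated cause is identified individually. Under \textup{(E1)} and \textup{(E2)} it is identified up to scale and origin. Equality is automatic if $\hat f$ satisfies the same hypotheses as $f$.
\end{theorem}
\begin{proof}
At any point, the invertible matrix $\partial Z/\partial W$ admits a permutation $\pi$ with $\partial Z_i/\partial W_{\pi(i)}\ne0$ for all $i$. By Lemma~\ref{lem:peel}, $\pi(S)\subseteq N(S)\in\Delta(\hat f)$ for every block. Freeness gives $\partial_Sf=\partial_Sf_S\not\equiv0$, so the blocks are the maximal sets of $\Delta(f)$. Hence $\pi$ maps $\Delta(f)$ injectively into $\Delta(\hat f)$, which proves the inequality. The conclusion of Lemma~\ref{lem:red} is symmetric in the two models, so the last claim follows too.

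If equality holds, $\pi(S)$ is maximal in $\Delta(\hat f)$, and so $N(S)=\pi(S)$. Thus $|N(S)|=|S|$ at every point. Since $N(S)$ can only grow under small moves of the point, it is locally constant, and hence constant. Fixing $\pi$ at one point, we obtain
\[
\operatorname{span}\{dZ_i:i\in S\}=\operatorname{span}\{dW_j:j\in\pi(S)\}\quad\text{everywhere}.
\]
Intersecting these spaces gives the same identity for $C$. Both $Z$ and $W$ are global coordinates with range $\R^d$, so $Z_C$ and $W_{\pi(C)}$ are smooth functions of each other.

Finally, let $\Lambda$ be affine and $W_j=\vartheta(Z_i)$. The constant vector fields $\zeta=\partial/\partial s_i$ and $\xi=\partial/\partial t_j$ commute, and $\zeta Z_i=\xi W_j=1$. Therefore
\[
1=\xi W_j=\vartheta'(Z_i)\,\xi Z_i,\qquad 0=\zeta\xi W_j=\xi\zeta W_j=\vartheta''(Z_i)\,\xi Z_i,
\]
so $\vartheta''=0$.
\end{proof}

If the order of interaction is known, no minimization is needed. This gives a constraint of the kind sought in \citep{bing2023}.

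\begin{corollary}\label{cor:main}
Let $1\le k<d$, and let $f$ be free with all $k$-element subsets of $[d]$ as blocks. Consider any rival whose mechanism $\hat f$ has no interaction among more than $k$ variables. Under \textup{(E1)} or \textup{(E2)}, $\hat Z$ is affinely disentangled. Under \textup{(E3)} with $k\ge2$, $\hat Z$ is disentangled. Moreover, under \textup{(E3)} every disentangled rival has the true latent graph.
\end{corollary}
\begin{proof}
Here $|\Delta(\hat f)|\le|\Delta(f)|$ and every variable is separated, so Theorem~\ref{thm:main} applies. For the graph, relabel the rival so that $\hat Z_i=\vartheta_i(Z_i)$. By Lemma~\ref{lem:red}, $\hat E_i=\tau_i(E_{\sigma(i)})$ for a permutation $\sigma$. So $\partial\hat E_i/\partial\hat Z_j$ is a nowhere vanishing multiple of $\partial E_{\sigma(i)}/\partial Z_j$. For $j=i$ the former equals $1$, which forces $\sigma(i)\ge i$. Hence $\sigma$ is the identity. For $j\ne i$ the two derivatives are $-\partial_j\hat f_i$ and $-\partial_jf_i$, so the edges agree.
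\end{proof}
For $k=d-1$ the learner imposes just the equation $\partial_1\cdots\partial_d\hat f=0$. The latent graph may be complete, and its mechanisms may be linear or unfaithful.

\subsection{Additive mechanisms and their four exceptions}
For additive targets, genericity can be replaced by an explicit list. Call $\varphi:\R\to\R$ \emph{exceptional} if
\[
\varphi(z)=c_0+c_1z+c_2\,\chi(c_3z+c_4),\qquad\chi(z)\in\{z^2,\ e^z,\ \log(1+e^z)\},
\]
for real constants $c_0,\dots,c_4$. The case $c_2=0$ gives the affine functions. Polynomials of degree at least three are not exceptional. Nor is any non-affine function whose second derivative has a zero, such as $\tanh$.

The list comes from an equation in two variables. It is the equation that governs reversible additive noise models \citep{hoyer2008,zhang2009}, with $\varphi$ in place of the log-density of the noise. We need a global version without integrability assumptions, which is proved in Appendix~\ref{app:biv}.

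\begin{lemma}\label{lem:biv}
Let $\varphi,\psi,U,V:\R\to\R$ be smooth, with $\varphi$ not exceptional and $U$ not constant. If
\begin{equation}\label{eq:biv}
\varphi''(x+U(y))\,U'(y)=\psi''(y+V(x))\,V'(x)\quad\text{on }\R^2,
\end{equation}
then $U'$ and $V'$ are constants with product $1$.
\end{lemma}

\begin{theorem}\label{thm:add}
Assume \textup{(E1)} or \textup{(E2)}.
\begin{enumerate}
\item[(a)] Let $f(z)=\sum_{i\in P}\varphi_i(z_i)$, where $P\subseteq[d]$ and no $\varphi_i$ is exceptional. Let a rival have $\hat f(w)=\mathrm{const}+\sum_{j\in Q}\psi_j(w_j)$ with arbitrary smooth nonconstant $\psi_j$. Then there is a bijection $\pi:P\to Q$ such that $\hat Z_{\pi(i)}=\lambda_iZ_i+b_i$ almost surely, with $\lambda_i\neq0$.
\item[(b)] For every nonconstant exceptional $\varphi$, there is a model with $d=2$ and an additive target in which $Z_2$ has effect $\varphi$, together with an additive rival none of whose variables is a function of $Z_2$.
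\end{enumerate}
\end{theorem}
\begin{proof}
(a) We begin with a fact about any constant vector field $\xi$ and any $P'\subseteq P$:
\begin{equation}\label{eq:fact}
\text{if }\ \xi\sum_{i\in P'}\varphi_i(Z_i)\ \text{ is constant, then }\xi Z_i\equiv0\text{ for all }i\in P'.
\end{equation}
Otherwise let $l$ be the largest $i\in P'$ with $\xi Z_i\not\equiv0$. Applying $\partial/\partial s_l$ gives $\varphi_l''(Z_l)\,\xi Z_l=0$. Along each $s_l$-line, $\xi Z_l$ is constant and $Z_l$ takes every real value. So $\varphi_l''\equiv0$, which is excluded.

We use induction on $|Q|$ in the identity $\sum_P\varphi_i(Z_i)=\sum_Q\psi_j(W_j)+\mathrm{const}$. If $Q=\emptyset$, then $P=\emptyset$ by \eqref{eq:fact}. Otherwise let $r=\max Q$ and $\xi=\partial/\partial t_r$, so that
\begin{equation}\label{eq:first}
\psi_r'(W_r)=\sum_{i\in P}\varphi_i'(Z_i)\,\xi Z_i.
\end{equation}
The left side is not identically zero. Let $l$ be the largest $i\in P$ with $\xi Z_i\not\equiv0$, and let $\zeta=\partial/\partial s_l$. Applying $\zeta$ to \eqref{eq:first} gives
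\begin{equation}\label{eq:second}
\psi_r''(W_r)\,\zeta W_r=\varphi_l''(Z_l)\,\xi Z_l.
\end{equation}
Take $s$ in the open set $O=\{\xi Z_l\ne0\}$. Since $\zeta Z_l=\xi W_r=1$, at the points $s+x\zeta+y\xi$ we have $Z_l=x+U(y)$ and $W_r=y+V(x)$. This holds also if $\zeta$ and $\xi$ are parallel. Equation \eqref{eq:second} becomes \eqref{eq:biv}. By Lemma~\ref{lem:biv}, $W_r=\lambda Z_l+b$ at these points, where $\lambda=1/\xi Z_l(s)$ and $b=W_r(s)-\lambda Z_l(s)$. Hence
\begin{equation}\label{eq:third}
\varphi_l''(z)=\lambda^2\psi_r''(\lambda z+b)\quad\text{for all }z\in\R.
\end{equation}

Next we show that $\lambda$ and $b$ do not depend on $s$. Differentiate \eqref{eq:third} in $s$ along any direction, denoted by a dot. With $m(w)=\dot\lambda(w-b)+\lambda\dot b$, this gives $2m'\psi_r''+m\psi_r'''=0$. So $m^2\psi_r''$ is constant. Unless the affine function $m$ vanishes identically, $\psi_r''$ is constant, and then so is $\varphi_l''$, which is excluded. Thus $\dot\lambda=\dot b=0$. On a component of $O$ the function $\xi Z_l$ is now a nonzero constant, so that component is also closed. It follows that $O=\R^d$ and $W_r=\lambda Z_l+b$ everywhere.

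By \eqref{eq:third}, $\psi_r(W_r)-\varphi_l(Z_l)=cZ_l+c'$. Then \eqref{eq:first} reads $\xi\sum_{i\ne l}\varphi_i(Z_i)=c/\lambda$, and \eqref{eq:fact} gives $c=0$. We can therefore cancel $\varphi_l(Z_l)$ against $\psi_r(W_r)$, set $\pi(l)=r$, and apply the induction hypothesis.

(b) After an affine change of $Z_2$, and up to a constant, $\varphi(z)=c_1z+c_2\chi(z)$. Write $\ell(y)=\log(1+e^y)$ and choose $U$ and $H$ as follows.
\[
\begin{array}{c|c|c|c}
\chi(z)&U(y)&H(y)&\chi(x+U(y))+H(y)\\ \hline
z^2&y/2&3y^2/4&x^2+xy+y^2\\
e^z&\ell(y)&e^y&e^x+e^y+e^{x+y}\\
\ell(z)&-\ell(y)&\ell(y)&\log(1+e^x+e^y)
\end{array}
\]
The last column is symmetric in $x$ and $y$. So the following two models produce the same $Y$:
\begin{align*}
Z_1&=E_1,&Z_2&=U(Z_1)+E_2,&Y&=c_2H(Z_1)-c_1U(Z_1)+\varphi(Z_2)+\eta,\\
\hat Z_1&=E_2,&\hat Z_2&=U(\hat Z_1)+E_1,&Y&=c_2H(\hat Z_1)+c_1\hat Z_1+c_2\chi(\hat Z_2)+\eta.
\end{align*}
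The diffeomorphism from $Z$ to $\hat Z$ is absorbed into $\hat g$. Since $0<|U'|<1$, neither $\hat Z_1$ nor $\hat Z_2$ is a function of $Z_2$.
\end{proof}

Part (a) is a latent counterpart of invariant causal prediction. Under (E1) it returns the number of direct causes and each cause, even when $X$ mixes them with confounded ancestors and with effects of $Y$.

\subsection{Necessity of the ingredients}
\begin{theorem}\label{thm:nec}
Suppose that $Y$ has no children and that $\eta$ is independent of $E$.
\begin{enumerate}
\item[(a)] If $Y$ is discarded, then $\hat Z=E$ with the empty graph reproduces all environments.
\item[(b)] Let $f$ be free, and let there be no edges among the $Z_j$. If a direct cause $i$ is not separated, some rival with $\Delta(\hat f)\subseteq\Delta(f)$ has no variable that is a function of $Z_i$.
\item[(c)] Suppose there are only $K\le d-2$ environments, in which $Z$ has smooth positive densities. Then for every smooth $f$, the same SCM with another mixing function reproduces the data and is not disentangled.
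\end{enumerate}
\end{theorem}
\begin{proof}
(a) As observed in \citep{liu2024}, one can take $\hat g=g\circ T$, where $Z=T(E)$.

(b) Some $j\ne i$ lies in every block that contains $i$. Replace $Z_i$ by $Z_i+Z_j$ and add the edge $j\to i$. Each $f_S$ remains a function of the variables indexed by $S$.

(c) Let $p_1,\dots,p_K$ be the densities and $F=(f,p_2/p_1,\dots,p_K/p_1)$. Near a point where $F$ has maximal rank, which is at most $d-2$, the constant rank theorem gives coordinates $y$ in which $F$ does not depend on $y_1,y_2$. Let $\omega$ be the density of the first environment in these coordinates, and let $b$ be a nonzero bump function in the chart. The vector field $\omega^{-1}\bigl((\partial_2b)\,\partial_1-(\partial_1b)\,\partial_2\bigr)$ preserves $F$ and the first law. Its flow therefore preserves $f$ and all $K$ laws. For a small time this flow is a map $\Psi\ne\mathrm{id}$ that equals the identity outside a compact set. No coordinatewise map composed with a permutation has this property. Take $\hat g=g\circ\Psi^{-1}$.
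\end{proof}
By part (b), separation is exactly the condition under which Theorem~\ref{thm:main} can identify a cause in every latent model. By part (c), the number of environments in (E2) is within two of the least possible for full disentanglement.

\subsection{Practical considerations}
The results suggest two stages. One first learns the exogenous variables from the environment labels. One then fits $Y$ through a linear or coordinatewise layer, a triangular layer and a predictor with few interactions. The theorems describe the exact population solutions of this procedure. They give no sample complexity or optimization guarantee.

Polynomials are not free, but Theorem~\ref{thm:main} also holds for almost all polynomial components of sufficiently high degree (Appendix~\ref{app:gen}). The restriction on block sizes under (E3) cannot simply be dropped. If $Z=E$ and $f=\sum_i\varphi_i(z_i)$ with diffeomorphisms $\varphi_i$ of $\R$, a rival can use the noise variables $\varphi_i(E_i)$ and declare their sum to be the only cause of $Y$. Shift environments exclude this by fixing the scale on which the noise is additive.

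\section{Outlook}
Two questions remain. For dependent non-Gaussian noise, Lemma~\ref{lem:red} uses a continuum of shifts, and we do not know whether finitely many suffice for every noise density. It is also open how the recovery error depends on the sample size, especially near the four exceptional shapes.

\paragraph{Conclusion.}
Invariance can identify latent causal variables under general mixing from a single scalar target. Changes of the noise reveal the exogenous variables, and the interactions of the target then single out its causes. The target takes over the role that hard interventions play in earlier results.

\appendix
\section{Proof of Lemma~\ref{lem:red} under (E2) and (E3)}\label{app:red}
In both cases $Z=T(E)$ and $\hat Z=\hat T(\hat E)$ with triangular maps, and $f(Z)=\mathbb E[Y\mid X]=\hat f(\hat Z)$ almost surely. Since $E$ has a positive density, it suffices to show that $\hat E=\Lambda(E)$ with $\Lambda$ of the stated form.

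Under (E2) we follow \citep{khemakhem2020}. Compute the $d$ log-likelihood ratios of $X$ against environment $0$ in each model. This gives $ME+c=\hat M\hat E+\hat c$ almost surely, where $M$ has rows $(a_e-a_0)^\top\Sigma^{-1}$ and is invertible. The left side has a density, so $\hat M$ is invertible too.

Under (E3) we follow \citep{hyvarinen2019}. The map $\Lambda=(\hat g\circ\hat T)^{-1}\circ g\circ T$ is a diffeomorphism. With $t=\Lambda(s)$, the likelihood ratios give $\sum_ir_{e,i}(s_i)=\sum_j\hat r_{e,j}(t_j)$. Differentiating in $t_j$ and $t_k$ with $j\ne k$ yields
\[
\sum_i\Bigl(r''_{e,i}(s_i)\frac{\partial s_i}{\partial t_j}\frac{\partial s_i}{\partial t_k}+r'_{e,i}(s_i)\frac{\partial^2s_i}{\partial t_j\partial t_k}\Bigr)=0.
\]
By the rank condition and continuity, $(\partial s_i/\partial t_j)(\partial s_i/\partial t_k)=0$ everywhere. Each row of the invertible matrix $\partial s/\partial t$ thus has exactly one nonzero entry. Its position is locally constant, and hence constant. \qed

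\section{Proof of Lemma~\ref{lem:gen}}\label{app:gen}
Suppose that $f$ is not free. Then there are an index $l$, distinct triples $(S_i,\alpha_i,b_i)$ for $i\in[n]$, and a nonzero polynomial $\Pi$ such that $\Pi(J(x))=0$ on an open interval, where
\[
J(x)=\bigl(\partial^{\alpha_i}f_{S_i}(b_i+x\el)\bigr)_{i\in[n]}.
\]
Choose $\Pi$ of least degree $D$ among the nonzero polynomials that vanish along $J$ on some open interval. By minimality, $\nabla\Pi(J(x))\ne0$ on a subinterval. The parameter $\theta=(b_1,\dots,b_n,\Pi)$ lies in $\R^M$, with $M$ determined by $n$, $D$ and the $S_i$. Choose rationals $x_0,\dots,x_M$ in the subinterval such that the $n(M+1)$ triples $(S_i,\alpha_i,b_i+x_k\el)$ are distinct. This only requires the differences $x_k-x_{k'}$ to avoid a finite set.

There are countably many choices of $l,n,D,(S_i,\alpha_i)_i$ and $(x_k)_k$. Fix one. It suffices to show that almost surely no $\theta$ satisfies
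\begin{equation}\label{eq:bad}
\text{the triples are distinct},\qquad\nabla\Pi(J(x_k))\ne0,\qquad\Pi(J(x_k))=0\qquad(0\le k\le M).
\end{equation}
By Hermite interpolation there is a degree $D'$ such that polynomials of degree at most $D'$ take arbitrary prescribed derivatives up to order $\max_i|\alpha_i|$ at any $n(M+1)$ distinct points. The same is true after multiplication by $\omega_S$. Condition on all coefficients of degree above $D'$, and let $c\in\R^K$ collect the others. The vector $c$ has a density.

Whenever the triples are distinct, the affine map $c\mapsto(J(x_k))_k$ is onto. So $(c,\theta)\mapsto(\Pi(J(x_k)))_k\in\R^{M+1}$ is a submersion on the open set defined by the first two conditions of \eqref{eq:bad}. Its zero set is a manifold of dimension $K+M-(M+1)=K-1$, or is empty. The projection of this set to $\R^K$ is Lebesgue null. \qed

\paragraph{Polynomial mechanisms.}
Theorem~\ref{thm:main} uses freeness only through Lemma~\ref{lem:sep} and through $\partial_Sf_S\not\equiv0$. In both applications of Lemma~\ref{lem:sep}, $L$ has order at most $d$ and $B$ is bounded in terms of $d$. The functions $F_n$ have numerators and denominators of degree at most two in boundedly many variables. Counting dimensions shows that the resulting relation can be taken of bounded degree. So only relations with $n$, $D$ and $|\alpha_i|$ bounded in terms of $d$ must be excluded, and for these the proof above needs one degree $D'=D'(d)$. Hence Theorem~\ref{thm:main} holds for Lebesgue-almost all polynomial components $f_S$ of any fixed degree at least $D'(d)$.

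\section{Proof of Lemma~\ref{lem:biv}}\label{app:biv}
The set $O=\{\varphi''\ne0\}$ is nonempty. Define $\kappa=(\log|\varphi''|)''/\varphi''$ on $O$, and define $\hat\kappa$ from $\psi$ in the same way. Where $U'(y)\ne0$ and $x+U(y)\in O$, all four factors in \eqref{eq:biv} are nonzero. Take logarithms of absolute values, apply $\partial_x\partial_y$, and divide by \eqref{eq:biv}. This gives
\[
\kappa(x+U(y))=\hat\kappa(y+V(x)).
\]
Differentiating in $x$ and in $y$ and eliminating $\hat\kappa'$ yields
\[
\kappa'(x+U(y))\,\bigl(1-U'(y)V'(x)\bigr)=0.
\]

Suppose that $\kappa'$ has no zero on some open interval $I\subseteq O$. For each $y$ with $U'(y)\ne0$ we then have $V'=1/U'(y)$ on $I-U(y)$. These intervals overlap for nearby $y$, so $U'$ is locally constant where it is nonzero. By continuity it is a nonzero constant. The intervals now cover $\R$, and $V'\equiv1/U'$, as claimed.

Otherwise $\kappa$ is constant on each component of $O$. On such a component, $\omega=|\varphi''|^{-1/2}$ satisfies $\omega\omega''-(\omega')^2=\mathrm{const}$. Differentiation gives $(\omega''/\omega)'=0$, so $\omega''=\nu\omega$ for a constant $\nu$. Thus $\omega$ is bounded on bounded sets, and $\varphi''$ cannot tend to zero at a finite endpoint. Hence $O=\R$. A solution that is positive on $\R$ is either constant or of the form $Ae^{bz}+Be^{-bz}$ with $A,B\ge0$. So $\varphi''=\pm\omega^{-2}$ is a constant, a multiple of an exponential, or a multiple of the second derivative of $\log(1+(A/B)e^{2bz})$. In each case $\varphi$ is exceptional, a contradiction. \qed

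\section{Detailed related work}
\paragraph{Invariance and prediction.}
Invariant causal prediction \citep{peters2016} and the invariance-based discovery of \citep{montagna2026} take the causal variables as observed. Invariant risk minimization \citep{arjovsky2019} learns a predictor and does not aim to separate its causes. After their impossibility results \citep{bing2023}, the same authors obtained identifiability for linear mixing from multi-node do-interventions \citep{bing2024}. Saengkyongam et al.\ \citep{saengkyongam2024} obtain affine identification from observed actions that shift the latent variables linearly. In (E1) the shifts are unobserved and propagate through nonlinear mechanisms. A local distance argument for peaked location families, related to the first step of Lemma~\ref{lem:red}, appears in \citep{visibility2026}.

\paragraph{Causal representation learning.}
The closest setting is that of Liu et al.\ \citep{liu2024}, who also recover the noise first. They remove the triangular ambiguity using environments in which parental influences vanish. Ng et al.\ \citep{ng2025} use sufficiently changing mechanisms to recover the graph, and the variables up to surrounding parents. Jin and Syrgkanis \citep{jin2023} show that this ambiguity is intrinsic to soft interventions in their setting, which has no target. Cao et al.\ \citep{cao2026} need only logarithmically many environments, but use paired observations and replaced mechanisms. In the present paper no structural function changes, and the extra information is one scalar target. The flow in Theorem~\ref{thm:nec}(c) adapts the measure-preserving maps of \citep{hyvarinen1999}.

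\paragraph{Sparsity and interactions.}
Lachapelle et al.\ \citep{lachapelle2023} disentangle with sparse linear predictors for at least $d$ tasks. Additive decoders \citep{lachapelle2023b} and interaction asymmetry \citep{brady2025} use vanishing mixed derivatives of a vector-valued decoder. Their pointwise linear independence conditions cannot hold for a scalar output. The step in Theorem~\ref{thm:main} that extracts a permutation from a Jacobian and counts supports is borrowed from \citep{lachapelle2022,zhang2024}. The new ingredient is Lemma~\ref{lem:peel}.

\paragraph{Additive noise models and genericity.}
The log-density of an additive noise model with independent noise is a sum of univariate functions of a triangular map of $Z$. An additive target has the same form as a function of $E$. This is why the exceptions in Theorem~\ref{thm:add} mirror the exceptional noise laws of Zhang and Hyv\"arinen \citep{zhang2009}. Quadratic effects correspond to Gaussian noise, for which \citep{welch2024} find a layerwise ambiguity under linear mixing. Definition~\ref{def:free} belongs to the tradition of differential transcendence \citep{ostrowski1920} and is related to Le Gal's generic condition \citep{legal2010}. The proof of Lemma~\ref{lem:gen} is a standard transversality argument.

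\end{document}
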